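\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\id}{\mathrm{id}}

\title{Can a Leader Learn to Commit Against Many Farsighted Followers in General-Sum Markov Games?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
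\maketitle

\begin{abstract}
We study episodic general-sum Markov games in which a leader commits to a policy and $N$ followers, who care about their future rewards, respond with an equilibrium. Rewards and transitions may depend arbitrarily on the joint action. We show that the kind of equilibrium the followers play decides whether learning must be exponential in $N$. For Nash responses, $e^{\Omega(N)}$ episodes are necessary at constant accuracy, even if the rewards are known, there are four states and two steps, and only two followers have any stake in the future. For correlated responses, fix the followers' number of actions, effective horizon, and tolerance $\delta$. We give an algorithm that finds an approximate Stackelberg equilibrium, with unknown rewards and transitions, from a number of episodes that is \emph{polylogarithmic} in $N$ and polynomial in the remaining parameters. It runs in polynomial time and needs no equilibrium oracle. The degree of its sample complexity is $\tilde O(\delta^{-2})$, and we prove that $\Omega(\delta^{-2})$ is necessary. The algorithm selects among the followers' equilibria itself; prescribing optimistic or pessimistic tie-breaking brings back the exponential cost.
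\end{abstract}

\section{Introduction}

Many applications of reinforcement learning (RL) involve one decision maker who sets the rules for a large population. A government chooses taxes \citep{zheng}, or a platform chooses how to rank its sellers. The standard model is a general-sum Markov game with one leader and $N$ followers. The leader commits to a policy, the followers settle on an equilibrium of the game it induces, and the leader seeks the commitment that serves her best. When the followers play a Nash equilibrium, the outcome is a Stackelberg-Nash equilibrium (SNE).

\citet{zhong} showed that an SNE can be learned when the followers are myopic, the rewards are known, and an oracle solves the stage games. They asked whether myopia can be dropped and whether the computation can be made efficient. Many followers create a third obstacle. Their bounds are polynomial in the dimension of a feature map of joint actions. For an unstructured game with $S$ states, $A$ leader actions and $B$ actions per follower, this dimension is $SAB^N$.

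In games without a leader, V-learning removes this curse of many agents \citep{jin,song}. It finds one equilibrium of one game. A leader, however, must compare the equilibria induced by all her policies, and a farsighted follower's behavior at one state depends on what she promises at later states. Running such a method for every leader policy on a grid costs exponentially in $SAH$, where $H$ is the horizon. We therefore ask:
\begin{center}
Can a leader learn what to commit to against many farsighted followers\\ without paying for their joint action space?
\end{center}

\noindent{\bf Our contributions}\quad The answer is no for Nash responses and yes for correlated responses.

First, we prove that any amount of foresight makes SNE exponentially hard to learn (Theorem~\ref{thm:nash}). If the rewards are known, a Nash response of myopic followers requires no samples. If just two followers look one step ahead, an approximate Nash response requires $e^{\Omega(N)}$ episodes.

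Second, for followers who play a $\delta$-correlated equilibrium, we give an algorithm that uses
\[
(SA)^{\tilde O(B^2L^4/\delta^2)}\cdot\poly(H,1/\varepsilon)\cdot\log^2N
\]
episodes (Theorem~\ref{thm:main}). Here $L$ is the followers' effective horizon and $\varepsilon$ is the leader's accuracy. The rewards and transitions are unknown and arbitrary. For fixed $B,L,\delta$, the running time is polynomial as well. The main step is structural: at each state one can build a small \emph{menu} of action profiles, from immediate rewards alone, that supports an approximate equilibrium for \emph{every} leader strategy and \emph{all} continuation values.

Third, we show that the exponent must be $\Omega(\delta^{-2})$ and must grow at least linearly with $L$ (Theorem~\ref{thm:lower}). Thus the problem has a polynomial approximation scheme but, unlike its leaderless counterpart, no fully polynomial one.

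\section{Related Work}

\noindent{\bf Learning Stackelberg games}\quad \citet{bai} and \citet{gana} learn two-player games from noisy rewards. They compete with the value that the leader can secure against an approximately rational follower, and our benchmark is of this kind. \citet{chen} and \citet{ganb} treat Markov games with one farsighted follower. \citet{personnat} allow many myopic followers who do not affect one another. Compared with \citet{zhong}, we drop myopia, known rewards, the oracle, and the dependence on $B^N$. Their results, on the other hand, cover infinite state spaces, exact Nash responses and optimistic tie-breaking. Our lower bounds rule out the last two in our setting.

\noindent{\bf Computing commitments}\quad \citet{ganc} compute near-optimal correlated equilibria of a known stochastic game, in time exponential in the number of agents unless few of them act at once. They also show that optimizing over Markov policies is NP-hard. As they do, we use promised values \citep{aps} as memory. We compress the promises by sampling, in the spirit of \citet{lmm} and \citet{cheng}.

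\noindent{\bf Games with many players}\quad When actions are noisy, few players can influence a coarse public signal \citep{alnajjar}. We use the mutual-information form of this fact, due to \citet{sugaya}, and one of our lower bounds uses their random auditing. \citet{dandrea} obtain learning guarantees when every player's influence on the transitions is small. Here some followers may be highly influential, their identity depends on the profile, and all other followers react to them. Our menu construction handles this by combining the minimax argument of \citet{hart}, the bonus of Exp3.P \citep{auer}, and a guessing step similar to color-coding \citep{alon}. Reaching states through a policy cover is standard; see, e.g., \citet{dgz}.

\noindent{\bf Query complexity of Nash equilibria}\quad \citet{babichenko} and \citet{rubinstein} prove exponential lower bounds by hiding the instance in the payoffs of all players. In Theorem~\ref{thm:nash} the rewards are public, and an episode reveals two bits that concern only two players. We borrow imitation games and error-correcting codes from these works, and the idea of a thin hidden path from \citet{hpv}.

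\noindent{\bf Notation.} We write $[n]=\{1,\dots,n\}$, and $\Delta(X)$ for the distributions on $X$. A function evaluated at a distribution denotes its expectation. Logarithms are natural. A distribution is \emph{$m$-uniform} if it is the empirical distribution of $m$ points.

\section{Preliminaries}

\subsection{General-Sum Markov Games with Farsighted Followers}

A game has a set $\cS$ of $S\ge2$ states, a set $\cA$ of $A$ leader actions, $N$ followers with $B\ge2$ actions each, a horizon $H$, and an initial state $x_1$. For a joint action $b\in[B]^N$ of the followers, the transition kernel is $P_h(\cdot\,|\,x,a,b)$. The mean rewards are $r_{\star,h}(x,a,b)\in[0,1]$, where $\star$ is the leader $l$ or a follower $i\in[N]$. The leader maximizes her total reward. The followers discount by $\gamma\in[0,1]$, and their effective horizon is
\[
L=\min\{H,\,1/(1-\gamma)\}.
\]
Myopic followers have $\gamma=0$.

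\vskip4pt\noindent{\bf Policies and Values.} After $x_h$ is revealed, the leader publicly draws a message $w_h$ from a finite set, with a law that depends on the states and earlier messages. The public history is $\tau_h=(x_1,w_1,\dots,x_h,w_h)$. She then draws $a_h\sim\pi_h(\cdot\,|\,\tau_h)$. A leader policy $\pi$ specifies both draws. Markov policies are a special case.

A follower policy $\nu$ draws $b_h\sim\nu_h(\cdot\,|\,\tau_h)\in\Delta([B]^N)$, independently of $a_h$. Each follower sees only his own coordinate before acting. We define
\[
V_l^{\pi,\nu}=\EE_{\pi,\nu}\Big[\sum_{h=1}^Hr_{l,h}\Big],\qquad
V_{i,h}^{\pi,\nu}(\tau_h)=\EE_{\pi,\nu}\Big[\sum_{t=h}^H\gamma^{t-h}r_{i,t}\,\Big|\,\tau_h\Big].
\]

\subsection{Stackelberg Equilibrium}

A deviation of follower $i$ from step $h$ applies, at each step $t\ge h$, a map $\phi:[B]\to[B]$ to his recommended action. The map may depend on $\tau_t$. (Past actions would not help him, since given $\tau_t$ they do not affect the future.) Let $V_{i,h}^\dagger(\tau_h)$ be his value under the best deviation, and put
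\[
\Gap_{i,h}(\pi,\nu)=\EE_{\pi,\nu}\big[V_{i,h}^\dagger(\tau_h)-V_{i,h}^{\pi,\nu}(\tau_h)\big],\qquad
\BR_\delta(\pi)=\{\nu:\Gap_{i,h}(\pi,\nu)\le\delta\ \ \forall i,h\}.
\]
We call $\nu\in\BR_\delta(\pi)$ a \emph{$\delta$-correlated response}. It is a \emph{$\delta$-Nash response} if, in addition, every $\nu_h(\cdot\,|\,\tau_h)$ is a product distribution. Exact Nash responses exist by backward induction.

\begin{definition}\label{def:se}
A pair $(\hat\pi,\hat\nu)$ is an \emph{$(\varepsilon,\delta)$-Stackelberg equilibrium} if $\hat\nu\in\BR_\delta(\hat\pi)$ and
\[
V_l^{\hat\pi,\hat\nu}\ge V_\delta^*-\varepsilon,\qquad\text{where }V_\delta^*=\sup_\pi\min_{\nu\in\BR_\delta(\pi)}V_l^{\pi,\nu}.
\]
\end{definition}

Equivalently, some rule for selecting responses answers $\hat\pi$ with $\hat\nu$ and makes $\hat\pi$ an $\varepsilon$-optimal commitment. This is an approximate equilibrium of the leadership game of \citet{stengel}, with no tie-breaking rule fixed in advance. The leader earns, up to $\varepsilon$, as much as she can guarantee against $\delta$-rational followers.

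\vskip4pt\noindent{\bf Learning Protocol.} As in \citet{zhong}, a central controller chooses all actions during $K$ episodes. It observes the states and every player's realized reward in $[0,1]$. It then outputs a pair $(\hat\pi,\hat\nu)$. It has no simulator.

\section{Main Results for Nash Responses}

\subsection{Setup and Learning Objective}

We give the learner all reward functions and give the leader a single action. The only task is to output a $\delta$-Nash response. Every method for learning an approximate SNE must do this, whatever its tie-breaking rule.

\subsection{Theoretical Results}

\begin{theorem}\label{thm:nash}
There is an absolute constant $c>0$ such that the following holds for all $\gamma\in(0,1]$, $\delta\le c\gamma$ and $N\ge1/c$. There is a family of games with $S=4$, $H=2$, $A=1$, $B=2$ and identical reward functions, in which all but two followers receive zero reward at step~$2$. Any algorithm that outputs a $\delta$-Nash response with probability at least $1/2$ on every game of the family needs $K\ge e^{cN}$ episodes.
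\end{theorem}
\begin{proof}See \S\ref{app:nash}.\end{proof}

\noindent{\bf Role of Myopia.} For $\gamma=0$ the same task needs no episodes. In the proof, the followers who have no stake in the future implement two counters of exponential length. Each of the other two followers steers one counter. An equilibrium then locates a zero of an unknown vector field on an exponentially large planar grid.

\section{Main Results for Correlated Responses}

\subsection{Setup and Learning Objective}

Now the rewards and transitions are both unknown. Given $\varepsilon,\delta,p\in(0,1)$, we want an $(\varepsilon,\delta)$-Stackelberg equilibrium with probability at least $1-p$.

\subsection{Algorithm}

Algorithm~\ref{alg:main} builds a menu $\cM_{h,x}$ at each step and state, moving forward in $h$, and then solves one linear program. Its parameters are
\begin{equation}\label{eq:par}
\begin{gathered}
\beta=\frac{\delta}{40L},\quad \eta=\frac1{\lceil BL/\beta\rceil},\quad
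k=\Big\lceil\frac{L\log S}{\eta\beta}\Big\rceil,\quad
T=\Big\lceil\frac{4L^2B\log B}{\beta^2}\Big\rceil,\quad
D=\Big\lceil L\log\frac L\beta\Big\rceil,\\
\omega=\beta\eta^D,\quad
m=\Big\lceil\frac{L^2}{2\beta^2}\log\frac{12LB^B}{\omega}\Big\rceil,\quad
\zeta=\frac{\min\{\beta,\varepsilon\}}{8SH^2},\quad
\xi=\min\Big\{\frac\zeta{2H},\frac\omega{4LH}\Big\}.
\end{gathered}
\end{equation}
The two counts $n_F$ and $n_0$ below are given in \S\ref{app:event}.

\vskip4pt\noindent{\bf Profiles and Probes.} Let $\cG$ be the set of distributions on $[B]$ whose entries are positive multiples of $\eta$, so that $|\cG|\le\eta^{-B}$. Any distribution can be \emph{rounded} to $\cG$ with $\ell_1$ error at most $3B\eta\le3\beta/L$: mix it with the uniform distribution at weight $B\eta$, then round the entries up or down, preserving their sum.

A \emph{profile} is a product distribution $\mu\in\cG^N$. Its \emph{variants} are $\mu$ itself and the distributions $(c,\mu_{-i})$ in which one follower $i$ plays a fixed action $c$.

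To \emph{probe} $\mu$ at $(h,x)$, we spend $n_0$ episodes for each $a\in\cA$. Each follows a roll-in policy and, if $x_h=x$, plays $a$ and $b\sim\mu$. For every variant $\sigma$, the estimates $\hat r_{\star,h}(x,a,\sigma)$ and $\hat P_h(\cdot\,|\,x,a,\sigma)$ are averages over the episodes that reached $x$. For $\sigma=(c,\mu_{-i})$ we keep only those with $b_i=c$. One probe therefore serves all followers.

\vskip4pt\noindent{\bf Menus.} A \emph{pattern} is a map $f:[N]\to\cG\cup\{*\}$. Follower $i$ is \emph{free} if $f(i)=*$, and is otherwise \emph{frozen} at $f(i)$. A random pattern freezes each follower independently with probability $\eta$, at a uniform element of $\cG$.

In Algorithm~\ref{alg:menu}, the free followers learn myopically, with a bonus for rarely played actions. The bonus accounts for the future of every follower who has little influence on the next state. The patterns guess the strategies of the few who need individual treatment.

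\begin{algorithm}[t]
\caption{Menu Exploration and Planning}\label{alg:main}
\begin{algorithmic}[1]
\STATE Draw a list $\cF$ of $n_F$ independent random patterns.
\FOR{$h=1,\dots,H$ and $x\in\cS$}
\STATE By dynamic programming under $\hat P$, maximize the probability of reaching $x$ at step $h$ through explored states. The actions are the pairs $(a,\sigma)$ with $\sigma$ a variant of a menu profile.
\IF{this probability is at least $\zeta$}
\STATE Mark $(h,x)$ explored. Run Algorithm~\ref{alg:menu}, with the maximizer as roll-in policy.
\ELSE
\STATE Let $\cM_{h,x}$ contain one arbitrary profile. Set $\hat r=0$ and $\hat P(x_1\,|\,\cdot)=1$ at $(h,x)$.
\ENDIF
\ENDFOR
\STATE Solve \eqref{eq:lp} and output the pair $(\hat\pi,\hat\nu)$ that it defines.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Menu at $(h,x)$}\label{alg:menu}
\begin{algorithmic}[1]
\FOR{$f\in\cF$ and $(a^1,\dots,a^T)\in\cA^T$}
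\STATE Give each free follower a fresh copy of the deterministic learner of Lemma~\ref{lem:swap}, with $G=2L$.
\FOR{$t=1,\dots,T$}
\STATE Let $\mu_i^t$ be $f(i)$ if $i$ is frozen, and the rounded output of his learner otherwise.
\STATE If $\mu^t\notin\cM_{h,x}$, add it to $\cM_{h,x}$ and probe it.
\STATE Feed each free follower $i$ the gains $g_i^t(c)=\hat r_{i,h}\big(x,a^t,(c,\mu^t_{-i})\big)+L\eta/\mu_i^t(c)$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\vskip4pt\noindent{\bf Planning.} Let $\cR\subset[0,1]^N$ consist of $0$ and all vectors $(\hat r_{i,h}(x,a,\mu))_{i\in[N]}$ with $\mu\in\cM_{h,x}$, over all $h,x,a$. A message at $(h,x)$ is a triple $w=(\alpha,\rho,u)$. Here $\alpha\in\Delta(\cA)$ and $\rho\in\Delta(\cM_{h,x})$ are $m$-uniform. The \emph{promise} $u$ is $L$ times an average of $m$ elements of $\cR$.

For a map $\phi:[B]\to[B]$ and a continuation value $v:\cS\to[0,L]$, let
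\[
\hat Q_{i,h}(x,\alpha,\rho,\phi,v)=\EE\big[\hat r_{i,h}(x,a,\sigma)+\langle\hat P_h(\cdot\,|\,x,a,\sigma),v\rangle\big],
\]
where $a\sim\alpha$, $\mu\sim\rho$, $c\sim\mu_i$ and $\sigma=(\phi(c),\mu_{-i})$. The \emph{violation} of a promise is
\[
\hat e_{i,h}(x,w,v)=\max\Big\{0,\ u_i-\hat Q_{i,h}(x,\alpha,\rho,\id,v)-16\beta,\ \max_\phi\hat Q_{i,h}(x,\alpha,\rho,\phi,v)-u_i-16\beta\Big\}.
\]
It lies in $[0,2L]$ and is convex in $v$.

The variables of the program are $q_h(x,w)\ge0$ and, for $h<H$, $z_h(x,w,x',w')\ge0$. Put
\[
v_{i,h}^{x,w}(x')=\gamma\sum_{w'}\frac{z_h(x,w,x',w')}{q_h(x,w)}\,u_i',
\]
where $u'$ is the promise in $w'$. Set $v_{i,h}^{x,w}=0$ if $h=H$ or $q_h(x,w)=0$. We solve
\begin{equation}\label{eq:lp}
\begin{aligned}
\max\quad&\textstyle\sum_{h,x,w}q_h(x,w)\,\hat r_{l,h}(x,\alpha,\rho)\\
\text{s.t.}\quad&\textstyle\sum_wq_1(x,w)=\mathbf 1\{x=x_1\},\qquad\sum_{w'}z_h(x,w,x',w')=q_h(x,w),\\
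&\textstyle q_{h+1}(x',w')=\sum_{x,w}\hat P_h(x'\,|\,x,\alpha,\rho)\,z_h(x,w,x',w'),\\
&\textstyle\sum_{x,w}q_h(x,w)\,\hat e_{i,h}(x,w,v_{i,h}^{x,w})\le\omega,
\end{aligned}
\end{equation}
with each constraint imposed for all values of its free indices. Each term $q\cdot\hat e$ is a maximum of linear functions of $(q,z)$, so this is a linear program.

The policy $\hat\pi$ draws $w_1\sim q_1(x_1,\cdot)$ and $w_{h+1}\sim z_h(x_h,w_h,x_{h+1},\cdot)/q_h(x_h,w_h)$, using a fixed message at $(h+1,x_{h+1})$ if the denominator vanishes. Given $w_h=(\alpha,\rho,u)$, the leader plays $\alpha$. The policy $\hat\nu$ privately draws $\mu\sim\rho$ and then $b\sim\mu$.

\subsection{Theoretical Results}

\begin{theorem}\label{thm:main}
Let $\kappa=B^2L^4\delta^{-2}\log(2BL/\delta)$ and $\iota=\log(4N/p)$. In every game, with probability at least $1-p$, Algorithm~\ref{alg:main} outputs an $(\varepsilon,\delta)$-Stackelberg equilibrium. For an absolute constant $C$, it uses
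\[
K\le(SA)^{C\kappa}\,(H/\varepsilon)^C\,\iota^2
\]
episodes and $(SAH\iota)^{\poly(B,L,1/\delta)}\cdot\poly(N,1/\varepsilon)$ operations.
\end{theorem}
\begin{proof}See \S\ref{app:main}.\end{proof}

For fixed $\gamma<1$, the exponents do not depend on $H$. The number of episodes can be far smaller than the number of followers. The guarantee also holds if $\pi$ and $\nu$ in the definition of $V^*_\delta$ are both restricted to be Markov, because the proof answers a Markov $\pi$ with a Markov $\nu$.

\vskip4pt\noindent{\bf Optimality of the Bound.} The exponent has to depend on both $\delta$ and $L$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for $B=2$ and $H\ge2$. Consider an algorithm that knows the rewards and, in every game of the stated size, outputs a $(1/4,\delta)$-Stackelberg equilibrium with probability at least $1/2$.
\begin{itemize}
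\item[(a)] If $\delta\le c$, $S=2$, $A\ge\delta^{-1/c}$ and $N\ge\delta^{-2}\log A$, then $K\ge A^{c/\delta^2}$, for every $\gamma$.
\item[(b)] If $\delta\le c\gamma L$, $A\ge2$ is a power of two, $S\ge A\gamma L/\delta$ and $N\ge(\gamma L/\delta)\log A$, then $K\ge A^{c\gamma L/\delta}$.
\end{itemize}
\end{theorem}
\begin{proof}See \S\ref{app:lower}.\end{proof}

For fixed $B$ and $L$, part (a) matches the exponent of Theorem~\ref{thm:main} up to a factor $O(\log(1/\delta))$. Part (b) excludes a bound polynomial in $(N,S,H,1/\delta)$ even when every player has two actions.

\vskip4pt\noindent{\bf Tie-breaking.} Definition~\ref{def:se} cannot be strengthened to either classical rule.

\begin{proposition}
Let $S=H=A=B=2$ and let the rewards be known. Each of the following needs $\Omega(2^N)$ episodes to succeed with probability $2/3$: (i) finding a pair whose value is within $1/4$ of $\sup_\pi\max_{\nu\in\BR_0(\pi)}V_l^{\pi,\nu}$; (ii) finding $\pi$ with $\min_{\nu\in\BR_0(\pi)}V_l^{\pi,\nu}\ge V^*_\delta-1/4$.
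\end{proposition}
\begin{proof}
Give the followers zero rewards, so that every $\nu$ is a response. Draw $(a^*,b^*)$ uniformly. The second state determines whether the leader earns $1$ or $0$. For (i) she earns $1$ exactly when $b_1=b^*$. For (ii) she earns $1$ unless $(a_1,b_1)=(a^*,b^*)$. Both benchmarks equal $1$. Except with probability $K2^{-N}$, the run coincides with a run that is independent of $(a^*,b^*)$. The output of such a run succeeds with probability at most $\frac43 2^{-N}$ in (i) and $1/2$ in (ii).
\end{proof}

\section{Conclusion}

With many followers, myopia is essential for learning Stackelberg-Nash equilibria in unstructured games. If the followers may correlate, a leader can learn against any number of farsighted followers, in polynomial time for fixed $B$, $L$ and $\delta$. Our algorithm establishes this complexity, but its exponents are too large for practice. Several questions remain. What is the right dependence of the exponent on $L$ and $B$? Does the result extend to leaders who condition on individual past actions? Can menus be shared across states through function approximation?

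\appendix

\section{Proof of Theorem~\ref{thm:nash}}\label{app:nash}

The notation of this section is local, and the followers' actions are $\pm1$.

\vskip4pt\noindent{\bf A Counter.} For $s\in\mathbb R^{\{0,\dots,M\}}$, let
\[
\pos(s)=\max\big(\{0\}\cup\{j:s_j\ge0.05\}\big).
\]
For $v\in\{\pm1\}$ define $\nxt(s,v)$ as follows. If $v=1$ and some index $j\in[\pos(s)-2,\pos(s)]$ has $s_j\ge0.1$, take the largest such $j$ and set $\nxt=\min\{j+1,M\}$. We call this a forward move from $j$. Otherwise set $\nxt=\max\{\pos(s)-1,0\}$.

\begin{lemma}\label{lem:counter}
Let $(s,v)$ be random, and let $\lambda$ be the law of $\nxt(s,v)$. Suppose that the event $E=\{\|s-\lambda\|_\infty\le0.01\}$ has probability at least $0.99$. Put $J=\max(\{0\}\cup\{j:\lambda_j\ge0.04\})$. Then $\pos(s)\in\{J-1,J\}$ on $E$. Moreover, $J=0$ if $\Pr(v=1)\le0.02$, and $J=M$ if $\Pr(v=1)\ge0.98$.
\end{lemma}
\begin{proof}See \S\ref{app:counter}.\end{proof}

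\noindent{\bf The Rewards.} Let $R=10^6$ and $n=\lfloor(N-2)/(4R)\rfloor$. Let $m$ be the largest integer with $m(m+8)\le e^{n/200000}$, and let $M=m(m+8)-1$. For large $n$, Hoeffding's inequality and a union bound give $c_0,\dots,c_M\in\{\pm1\}^n$ with $|\langle c_j,c_{j'}\rangle|\le n/200$ for $j\ne j'$.

Each axis $k\in\{1,2\}$ has one \emph{steering} follower, whose first action is $v_k$, and two groups of followers indexed by $(i,r)\in[n]\times[R]$. Averaging the first actions of the groups over $r$ gives vectors $X^k,Y^k\in[-1,1]^n$. Put
\[
s_j^k=\langle X^k,c_j\rangle/n,\qquad p=(\pos(s^1),\pos(s^2)).
\]
The \emph{target} of group $X^k$ is $Y^k$. The target of group $Y^k$ is $c_{\nxt(s^k,v_k)}$. If follower $(i,r)$ plays $b$ and coordinate $i$ of his target is $t$, his first reward is
\[
\tfrac12+\tfrac14\,b\,(t-\theta_r),\qquad\theta_r=-1+(2r-1)/R.
\]
The state space is $\{\pm1\}^2$. At step $2$, steering follower $k$ earns $1$ if coordinate $k$ of the state is $1$. All other rewards, including those of any remaining followers, are zero.

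\vskip4pt\noindent{\bf The Transitions.} The second state is $(v_1f_1(p),v_2f_2(p))$ for a hidden map $f:\{0,\dots,M\}^2\to\{\pm1\}^2$. The last transition is constant. An episode therefore reveals only one value of $f$.

We draw $f$ as follows. Split the columns of the grid into $m$ blocks of width $m+8$, numbered from right to left. Let $g_0=M-3$. Independently for $t\in[m]$, draw a height $g_t$ uniformly from $\{0,\dots,m-1\}$, and a column $d_t$ uniformly from the $m$ middle columns of block $t$. On block $t$, let $g(\cdot)$ equal $g_{t-1}$ strictly to the right of $d_t$, and $g_t$ elsewhere. The \emph{level} of a grid point is its $\ell_\infty$ distance to $\{p:p_2\le g(p_1)\}$, capped at $4$. At levels $0,1,2,3,4$, the map $f$ takes the respective values
\[
(1,1),\quad(-1,1),\quad(-1,-1),\quad(1,-1),\quad(1,1).
\]

Given a product distribution of first actions, a follower's \emph{regret} is what he gains by switching to his best first action. Let $\Sigma$ be the sum of the four group-average regrets and the two steering followers' regrets.

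\begin{lemma}\label{lem:locate}
If $\Sigma\le10^{-12}\gamma$, then $p_2\in\{g_m+1,g_m+2\}$ with probability at least $0.98$.
\end{lemma}
\begin{proof}See \S\ref{app:locate}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nash}]
Let $\delta\le10^{-14}\gamma$. For a $\delta$-Nash response, the mean of $\Sigma$ over the first message is at most $6\delta$. Markov's inequality and Lemma~\ref{lem:locate} give
\begin{equation}\label{eq:reveal}
\Pr\big(p_2\in\{g_m+1,g_m+2\}\big)\ge0.94\cdot0.98>0.9.
\end{equation}
A fixed output satisfies \eqref{eq:reveal} for at most two values of $g_m$.

For $p$ in block $t$, the value $f(p)$ depends only on $(g_{t-1},d_t,g_t)$. It equals $(1,1)$ unless $|p_1-d_t|\le3$, or $p_2-g_{t-1}\in[3]$, or $p_2-g_t\in[3]$. For fixed $p$ and $t\ge2$, these exceptions have probability at most $13/m$.

Run the algorithm against a modified environment. In episode $q$ it uses the true $f(p)$ if $p$ lies in one of the first $2q$ blocks, and $(1,1)$ otherwise. The query in episode $q$ then depends only on the algorithm's randomness and on $(d_t,g_t)_{t\le2q-2}$. So its answer differs from the true one with probability at most $13/m$. Hence the modified and true runs agree except with probability $13K/m$.

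If $2K<m$, the output of the modified run is independent of $g_m$, and the algorithm succeeds with probability at most $(13K+2)/m$. Success probability $1/2$ therefore forces $K=\Omega(m)=e^{\Omega(N)}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:counter}}\label{app:counter}

On $E$ we have $\pos(s)\le J$, which proves the first claim when $J=0$. Suppose that $J\ge1$. The event $E\cap\{\nxt=J\}$ has probability at least $0.03$, and on it the move is forward. Hence $\Pr(v=1)\ge0.03$, which proves the second claim. This move starts from some $j\ge J-1$ with $s_j\ge0.1$, so $\lambda_j\ge0.09$. Then $s_j\ge0.08$ everywhere on $E$, which proves the first claim.

It follows that $\nxt\in[J-2,J+1]$ on $E$. The value $J+1$ has probability less than $0.04$, so some $j\in[J-2,J]$ has $\lambda_j\ge0.3$. On $E$ this index satisfies $s_j\ge0.1$ and $j\le\pos(s)\le j+2$. Thus $\nxt\ge\min\{j+1,M\}$ on $E\cap\{v=1\}$. If $\Pr(v=1)\ge0.98$, this event has probability at least $0.97$. That contradicts $\lambda_j\ge0.3$ unless $j=J=M$. \qed

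\subsection{Proof of Lemma~\ref{lem:locate}}\label{app:locate}

Fix a group and a coordinate $i$, and let $\bar t$ be the mean of its target. A follower's target is independent of his own action. So follower $(i,r)$ prefers the sign of $\bar t-\theta_r$ and loses $|\bar t-\theta_r|/2$ by playing the other action. The preferred actions average to within $1/R$ of $\bar t$. At most two values of $r$ have $|\bar t-\theta_r|\le1/R$. For each other $r$, the probability of the wrong action is at most $2R$ times the regret. Averaging over $i$, the vector $Z$ of the group satisfies
\[
\tfrac1n\,\EE\big\|Z-\EE[\text{target}]\big\|_1\le5/R+4R\Sigma\le10^{-5}.
\]

Let $\lambda^k$ be the law of $\nxt(s^k,v_k)$, and let $\bar c=\sum_j\lambda_j^kc_j$. Applying the bound to both groups of axis $k$ gives $\EE\|X^k-\bar c\|_1/n\le2\cdot10^{-5}$. Also
\[
\|s^k-\lambda^k\|_\infty\le\|X^k-\bar c\|_1/n+1/200.
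\]
By Markov's inequality, Lemma~\ref{lem:counter} applies to each axis and yields an index $J_k$. With probability at least $0.98$, the point $p$ lies in the set $U$ of grid points in $\{J_1-1,J_1\}\times\{J_2-1,J_2\}$.

Since $v_k$ is independent of $p$, steering follower $k$ earns $\gamma(1+v_k\EE f_k(p))/2$. If $f_k$ is constant on $U$, the opposite action costs him at least $0.96\gamma$, so he plays it with probability at most $0.02$. Lemma~\ref{lem:counter} then gives
\[
f_k\equiv1\text{ on }U\ \Longrightarrow\ J_k=M,\qquad f_k\equiv-1\text{ on }U\ \Longrightarrow\ J_k=0.
\]
The levels on $U$ differ by at most one. We exclude three cases.
\begin{itemize}
\item If $U$ contains level $0$, then $f_2\equiv1$ and $J_2=M$. But the top row has level at least $3$.
\item If $U$ contains level $4$, then $f_1\equiv1$ and $J_1=M$. But the two rightmost columns have level at most $3$.
\item If $U$ contains level $3$ but not $4$, then $f_2\equiv-1$ and $J_2=0$. But the bottom row has level $0$.
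\end{itemize}
So all levels on $U$ are $1$ or $2$. Then $f_1\equiv-1$ and $J_1=0$. In column $0$, these levels occur exactly at the heights $g_m+1$ and $g_m+2$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

For $Z\subseteq[N]$ and $\psi:Z\to\cG$, let $\cF_\psi$ be the sublist of patterns in $\cF$ that extend $\psi$.

\begin{lemma}[Good Event]\label{lem:event}
Algorithm~\ref{alg:main} obeys the resource bounds of Theorem~\ref{thm:main}. With probability at least $1-p$, both of the following hold.
\begin{itemize}
\item[(i)] For all $|Z|\le k$ and $\psi:Z\to\cG$, the list $\cF_\psi$ is nonempty, and each $i\notin Z$ is frozen in at most a $4\eta$ fraction of it.
\item[(ii)] At explored states, every reward estimate has error at most $\xi$, and every transition estimate has $\ell_1$ error at most $\xi$.
\end{itemize}
\end{lemma}

From now on we fix an outcome in this event. The \emph{truncated game} agrees with the true game at explored states. Elsewhere it pays zero and moves to $x_1$. All estimates are $\xi$-accurate for the truncated game. Define $Q_{i,h}$ like $\hat Q_{i,h}$, with the rewards and kernel of the truncated game, so that $|Q_{i,h}-\hat Q_{i,h}|\le2L\xi$. We call $(\pi,\nu)$ a \emph{menu pair} if every $\nu_h(\cdot\,|\,\tau_h)$ is a mixture of profiles in $\cM_{h,x_h}$.

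\begin{lemma}[Universal Menu]\label{lem:menu}
For every $(h,x)$, every $\alpha\in\Delta(\cA)$ and all $v_1,\dots,v_N:\cS\to[0,L-1]$, there is $\rho\in\Delta(\cM_{h,x})$ such that
\[
Q_{i,h}(x,\alpha,\rho,\phi,v_i)\le Q_{i,h}(x,\alpha,\rho,\id,v_i)+12\beta\qquad\text{for all }i,\phi.
\]
\end{lemma}

\begin{lemma}[Truncation]\label{lem:trunc}
For a menu pair, passing between the true and truncated games changes $V_l$ by at most $\varepsilon/4$ and each $\Gap_{i,h}$ by at most $2\beta L$.
\end{lemma}

\begin{lemma}[Completeness]\label{lem:complete}
Every $\pi$ belongs to a menu pair $(\pi,\nu)$ such that, in the truncated game, all gaps are at most $12\beta L$ and \eqref{eq:lp} has a feasible point of value at least $V_l^{\pi,\nu}-\varepsilon/4$.
\end{lemma}

\begin{lemma}[Soundness]\label{lem:sound}
In the truncated game, the menu pair defined by a feasible point of \eqref{eq:lp} has all gaps at most $38\beta L$. Its value for the leader is at least the objective value minus $\varepsilon/4$.
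\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The program is feasible by Lemma~\ref{lem:complete}. By Lemmas~\ref{lem:trunc} and~\ref{lem:sound}, the gaps of $(\hat\pi,\hat\nu)$ in the true game are at most $40\beta L=\delta$. Fix any $\pi$, and take $\nu$ from Lemma~\ref{lem:complete}. Its gaps in the true game are at most $14\beta L$, so $\nu\in\BR_\delta(\pi)$. Adding the four errors of size $\varepsilon/4$ gives $V_l^{\hat\pi,\hat\nu}\ge V_l^{\pi,\nu}-\varepsilon$ in the true game. Hence $V_l^{\hat\pi,\hat\nu}\ge V_\delta^*-\varepsilon$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:event}}\label{app:event}

With a large absolute constant $C_0$, set
\[
n_F=\Big\lceil8\eta^{-(B+1)k-1}\log\frac{4N(1+N|\cG|)^k}p\Big\rceil,\qquad\bar M=n_FTA^T,\qquad
n_0=\Big\lceil\frac{C_0S}{\zeta\eta\xi^2}\log\frac{NBHSA\bar M}p\Big\rceil.
\]
Every menu has at most $\bar M$ profiles.

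(i) A random pattern extends $\psi$ with probability $\theta=(\eta/|\cG|)^{|Z|}\ge\eta^{(B+1)k}$. Consider the event that $|\cF_\psi|<n_F\theta/2$ and, for each $i\notin Z$, the event that more than $2n_F\theta\eta$ patterns extend $\psi$ and freeze $i$. By Chernoff's bounds, each has probability at most $e^{-n_F\theta\eta/8}$. Over all $\psi$ there are at most $2N(1+N|\cG|)^k$ such events. So (i) fails with probability at most $p/2$.

(ii) Suppose that the estimates before step $h$ are accurate. By Lemma~\ref{lem:sim}, each roll-in policy at step $h$ succeeds with probability at least $\zeta-H\xi\ge\zeta/2$. For a given probe and leader action, each variant therefore receives at least $n'=n_0\zeta\eta/4$ samples, except with probability $e^{-n'/4}$. These samples are fresh, independent, and correctly distributed. By Hoeffding's inequality, a reward estimate fails with probability at most $2e^{-2n'\xi^2}$. With a union bound over subsets of $\cS$, a transition estimate fails with probability at most $2^Se^{-n'\xi^2/2}$. There are at most $HSA\bar M(NB+1)(N+2)$ estimates. By induction on $h$, (ii) fails with probability at most $p/2$.

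For the resources, \eqref{eq:par} gives $Bk\log(1/\eta)=O(\kappa\log S)$, $T=O(\kappa)$ and $\log(1/\omega)=O(\kappa)$. Thus $\bar M\le(SA)^{O(\kappa)}\iota$, and $K\le HSA\bar Mn_0$ has the stated form. Each state has at most $(A\bar M(1+HSA\bar M))^m$ messages, where $m\le\poly(B,L,1/\delta)$. The size of \eqref{eq:lp} is polynomial in this number, $S$, $H$, $N$ and $B^B$. We count elementary real operations at unit cost. Taking $\gamma$, $\delta$ and the rounded estimates to be rationals of polynomial length, the program is solvable in time polynomial in its size. \qed

\subsection{Proof of Lemma~\ref{lem:menu}}

At an unexplored state no action matters, so assume that $(h,x)$ is explored. We drop $h$ and $x$ from the notation. For a profile $\mu$, let
\[
\Gamma_{i,\phi}(\mu)=Q_i(\alpha,\mu,\phi,v_i)-Q_i(\alpha,\mu,\id,v_i).
\]
Both terms lie in $[0,L]$. By the minimax theorem, it suffices to find, for each distribution $y$ over pairs $(i,\phi)$, a random menu profile $\mu$ with $\sum_{i,\phi}y(i,\phi)\,\EE\Gamma_{i,\phi}(\mu)\le12\beta$.

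Fix $y$ and let $y(i)$ be its marginal. Let $Z=\{i:y(i)>1/k\}$, so that $|Z|\le k$. For $i\in Z$, define the stochastic matrix $\Phi_i(c,c')=\sum_\phi y(\phi\,|\,i)\mathbf1\{\phi(c)=c'\}$. Let $\psi(i)\in\cG$ be the rounding of a stationary distribution of $\Phi_i$.

Independently draw $f$ uniformly from $\cF_\psi$, actions $a^1,\dots,a^T\sim\alpha$, and $t$ uniformly from $[T]$. Let $\mu=\mu^t$ be the corresponding profile of Algorithm~\ref{alg:menu}. The table of estimates is fixed and the learners are deterministic. So $\mu^t$ is a function of $f$ and $a^1,\dots,a^{t-1}$, and it is independent of $a^t$.

\vskip4pt\noindent{\bf Followers in $Z$.} Here $\mu_i=\psi(i)$, so $\|\mu_i\Phi_i-\mu_i\|_1\le6\beta/L$. Payoffs lie in $[0,L]$. Hence $\sum_\phi y(\phi\,|\,i)\Gamma_{i,\phi}(\mu)\le3\beta$, whatever the others play.

\vskip4pt\noindent{\bf Influence on the Future.} Fix a profile $\mu$. Draw $a\sim\alpha$, $b\sim\mu$ and $x'\sim P(\cdot\,|\,a,b)$, and let $I_i(\mu)$ be the mutual information of $b_i$ and $x'$. Since the $b_i$ are independent,
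\begin{equation}\label{eq:info}
\textstyle\sum_iI_i(\mu)\le I(b;x')\le\log S.
\end{equation}
Let $\Delta_i(c)=\EE[v_i(x')\,|\,b_i=c]-\EE[v_i(x')]$. The relative entropy of the law of $x'$ given $b_i=c$, with respect to its unconditional law, is at most $I_i(\mu)/\mu_i(c)$. Pinsker's inequality and the inequality of arithmetic and geometric means give
\[
\Delta_i(c)\le L\sqrt{\frac{I_i(\mu)}{2\mu_i(c)}}\le\frac{L\eta}{\mu_i(c)}+\frac{L\,I_i(\mu)}{8\eta}.
\]
The continuation part of $\Gamma_{i,\phi}(\mu)$ equals $\sum_c\mu_i(c)\Delta_i(\phi(c))$. Therefore
\begin{equation}\label{eq:split}
\Gamma_{i,\phi}(\mu)\le\underbrace{\sum_c\mu_i(c)\Big[r_i(\alpha,\phi(c),\mu_{-i})-r_i(\alpha,c,\mu_{-i})+\frac{L\eta}{\mu_i(\phi(c))}\Big]}_{W_{i,\phi}(\mu)}+\frac{L\,I_i(\mu)}{8\eta}.
\end{equation}
The term $W_{i,\phi}$ does not involve $v_i$.

\vskip4pt\noindent{\bf Followers outside $Z$.} Condition on a pattern in which $i$ is free. His gains lie in $[0,2L]$, so his average swap regret is at most $\beta$ by Lemma~\ref{lem:swap}. Rounding adds at most $2L\cdot3\beta/L$. For every action sequence, then,
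\[
\frac1T\sum_{t}\sum_c\mu_i^t(c)\big[g_i^t(\phi(c))-g_i^t(c)\big]\le7\beta.
\]
The subtracted bonus is $\sum_c\mu_i^t(c)\cdot L\eta/\mu_i^t(c)=BL\eta\le\beta$. Replacing $\hat r$ by $r$ costs at most $2\xi\le\beta$. Since $a^t\sim\alpha$ is independent of $\mu^t$, we obtain $\EE[W_{i,\phi}(\mu)\,|\,f]\le9\beta$.

Follower $i$ is frozen with probability at most $4\eta$, which contributes at most $4\eta L\le2\beta$. By \eqref{eq:split},
\[
\EE\Gamma_{i,\phi}(\mu)\le11\beta+\frac L{8\eta}\EE I_i(\mu)\qquad(i\notin Z).
\]
Finally, $y(i)\le1/k$ outside $Z$. So \eqref{eq:info} bounds the $y$-average of all gains by $11\beta+L\log S/(8\eta k)\le12\beta$. \qed

\subsection{Proof of Lemma~\ref{lem:trunc}}

Consider a menu pair, with or without a deviation by one follower. At every history, the law of the actions is a mixture of pairs $(a,\sigma)$ with $\sigma$ a variant of a menu profile. By the exploration rule and Lemma~\ref{lem:sim}, a given $(h,x)$ is the first unexplored state visited with probability at most $\zeta+H\xi\le2\zeta$. So play leaves the explored states with probability at most $2\zeta SH=\min\{\beta,\varepsilon\}/(4H)$. Until then, the two games coincide.

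The leader's return lies in $[0,H]$, which gives the first claim. Each gap is a maximum, over deviations from step $h$, of a difference of two expected returns in $[0,L]$. This gives the second claim. \qed

\subsection{Proof of Lemma~\ref{lem:complete}}

\noindent{\bf The Response.} We work in the truncated game and define $\nu$ backward. At $\tau_h$, let $\alpha=\pi_h(\cdot\,|\,\tau_h)$ and
\[
v_i(x')=\gamma\,\EE_{w'}\big[V_{i,h+1}^{\pi,\nu}(\tau_h,x',w')\big]\in[0,L-1],
\]
with $v_i=0$ if $h=H$. Let $\nu_h(\cdot\,|\,\tau_h)$ be the mixture $\rho$ of Lemma~\ref{lem:menu}. Then
\begin{equation}\label{eq:bell}
Q_{i,h}(x_h,\alpha,\rho,\id,v_i)=V_{i,h}^{\pi,\nu}(\tau_h),\qquad Q_{i,h}(x_h,\alpha,\rho,\phi,v_i)\le V_{i,h}^{\pi,\nu}(\tau_h)+12\beta.
\end{equation}
Backward induction gives $V^\dagger_{i,h}-V^{\pi,\nu}_{i,h}\le12\beta L$ at every history.

\vskip4pt\noindent{\bf Sketches.} The vector $(V^{\pi,\nu}_{i,h}(\tau_h))_i$ is a nonnegative combination, of total weight at most $L$, of mean reward vectors of menu profiles. Replacing these by their estimates gives a point $\bar u\in L\cdot\mathrm{conv}(\cR)$ within $L\xi$ of it in every coordinate.

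The \emph{sketch} of $\tau_h$ is the random message $\tilde w_h=(\tilde\alpha,\tilde\rho,\tilde u)$ obtained by averaging $m$ independent samples from each of $\alpha$, $\rho$ and the convex combination that defines $\bar u$. Its three parts are independent and unbiased. Let $\Lambda(\cdot\,|\,\tau_h,x')$ be the law of the next sketch when $x_{h+1}=x'$, averaged over the next message of $\pi$.

Consider the following process, with expectation $\hat\EE$. At $\tau_h$, draw $\tilde w_h$, then $x_{h+1}\sim\hat P_h(\cdot\,|\,x_h,\tilde\alpha,\tilde\rho)$, and then the next message of $\pi$. Let $q_h$ be the law of $(x_h,\tilde w_h)$, and let
\[
z_h(x,w,x',w')=\hat\EE\big[\mathbf1\{(x_h,\tilde w_h)=(x,w)\}\,\Lambda(w'\,|\,\tau_h,x')\big].
\]
The equality constraints of \eqref{eq:lp} hold by construction. The sketches are unbiased, so $\tau_h$ evolves as under $(\pi,\nu)$ with kernel $\hat P$, and the objective equals $\sum_h\hat\EE\,\hat r_{l,h}(x_h,\alpha,\rho)$. By Lemma~\ref{lem:sim}, this is within $2H^2\xi\le\varepsilon/4$ of $V_l^{\pi,\nu}$.

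\vskip4pt\noindent{\bf Violations.} Fix $i$ and $\tau_h$. Apply Hoeffding's inequality to $\tilde u_i$, to $\tilde\alpha$, and then to $\tilde\rho$ given $\tilde\alpha$. Except with probability $(4B^B+2)e^{-2m\beta^2/L^2}\le\omega/(2L)$, we have $|\tilde u_i-\bar u_i|\le\beta$ and
\[
\big|Q_{i,h}(x_h,\tilde\alpha,\tilde\rho,\phi,v_i)-Q_{i,h}(x_h,\alpha,\rho,\phi,v_i)\big|\le2\beta\qquad\text{for all }\phi.
\]
Let $\tilde v_i(x')=\gamma\sum_{w'}\Lambda(w'\,|\,\tau_h,x')u_i'$, with $\tilde v_i=0$ if $h=H$. Then $\|\tilde v_i-v_i\|_\infty\le L\xi$. Passing from \eqref{eq:bell} to $(\hat Q,\tilde w_h,\tilde v_i)$ therefore costs at most $3\beta+4L\xi\le4\beta$, and so $\hat e_{i,h}(x_h,\tilde w_h,\tilde v_i)=0$. On the exceptional event the violation is at most $2L$. Its expectation is thus at most $\omega$.

Finally, $v_{i,h}^{x,w}=\hat\EE[\tilde v_i\,|\,x_h=x,\tilde w_h=w]$, and $\hat e_{i,h}$ is convex in its last argument. Jensen's inequality gives the last constraint of \eqref{eq:lp}. \qed

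\subsection{Proof of Lemma~\ref{lem:sound}}

Under the kernel $\hat P$, the law of $(x_t,w_t)$ is $q_t$. By Lemma~\ref{lem:sim}, its law in the truncated game is within $H\xi$ of $q_t$ in total variation. Hence the leader's value is within $2H^2\xi\le\varepsilon/4$ of the objective.

Fix $i$. Let $e_t\in[0,2L]$ be the violation at $(x_t,w_t,v_{i,t}^{x_t,w_t})$, computed with $Q$ in place of $\hat Q$. Without deviations,
\[
\EE e_t\le\omega+2L\xi+2LH\xi\le2\omega.
\]
Let $u_t$ be the promise to follower $i$ in $w_t$, with $u_{H+1}=0$. The conditional mean of $r_{i,t}+\gamma u_{t+1}$ given $\tau_t$ is at least $u_t-16\beta-e_t$ if he obeys. It is at most $u_t+16\beta+e_t$ whatever he does. Let $\EE'$ denote expectation when he follows his best deviation from step $h$. Telescoping both inequalities gives
\begin{equation}\label{eq:tele}
\Gap_{i,h}\le32\beta L+\sum_{j=0}^{H-h}\gamma^j\big(\EE e_{h+j}+\EE'e_{h+j}\big).
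\end{equation}

Every profile gives each of his actions probability at least $\eta$. A deviation therefore multiplies the probability of any one-step outcome by at most $1/\eta$, and $\EE'e_{h+j}\le2\omega\eta^{-j}$. These terms sum to at most $2\omega\eta^{-D}=2\beta$ over $j<D$.

For $j\ge D$ we use $e_{h+j}\le2L$ and $\sum_{j=D}^{H-1}\gamma^j\le\beta$. Indeed, if $L=H$ this sum is empty. Otherwise $\gamma=1-1/L$, and it is at most $Le^{-D/L}\le\beta$. So \eqref{eq:tele} is at most $32\beta L+2\omega L+2\beta+2\beta L\le38\beta L$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The followers' actions are $\pm1$, and only the first $n$ followers matter. We hide a uniform $z\in\{\pm1\}^n$. The second state carries a flag that records whether their first joint action $b$ is within Hamming distance $n/4$ of $z$. The leader's total reward is this flag, and nothing else depends on $z$. In each part, we construct a Markov policy $\pi_z$ under which follower $i$ gains at least $16\delta\Pr(b_i\ne z_i)$ by always playing $z_i$ at step~$1$.

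This suffices. Every $\nu\in\BR_\delta(\pi_z)$ has expected distance at most $n/16$ from $z$, so $V_\delta^*\ge3/4$ by Markov's inequality. A successful output must raise the flag with probability at least $1/2$. Now run the algorithm on the game whose flag is never raised, which is independent of $z$. A fixed $b$ is within distance $n/4$ of $z$ with probability at most $e^{-n/8}$. So this run agrees with the true run except with probability $Ke^{-n/8}$, and its output is successful with probability at most $2e^{-n/8}$. Therefore
\begin{equation}\label{eq:needle}
K\ge e^{n/8}/2-2.
\end{equation}

\noindent{\bf Part (a).} Let $\varrho=16\delta$ and $n=\lfloor\log A/(64\varrho^2)\rfloor$. We use a random access code \citep{antv}. This is a list of vectors $c_a\in\{\pm1\}^n$, $a\in\cA$, such that every $z$ has a distribution $\alpha_z$ with $\EE_{a\sim\alpha_z}[z_ic_{a,i}]\ge\varrho$ for all $i$.

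To see that one exists, draw the vectors uniformly and fix $z$. Call $a$ good if $\langle c_a,z\rangle\ge2\varrho n$. For small $c$ we have $n\ge1/\varrho$, and the standard binomial estimate shows that $a$ is good with probability at least $e^{-16\varrho^2n}/(n+1)\ge A^{-1/2}$. So at least $\sqrt A/2$ actions are good, except with probability $e^{-\sqrt A/8}$. Given the set of good actions, their vectors are independent, and by symmetry each $z_ic_{a,i}$ has mean at least $2\varrho$. By Hoeffding's inequality, the uniform distribution on good actions fails at coordinate $i$ with probability at most $e^{-\varrho^2\sqrt A/4}$. Since $A\ge\delta^{-1/c}$, a union bound over $z$ and $i$ succeeds.

Give follower $i$ the first reward $(1+b_ic_{a,i})/2$ and nothing afterward. The policy $\pi_z$ that plays $\alpha_z$ has the required property, and \eqref{eq:needle} gives $K\ge A^{c/\delta^2}$.

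\vskip4pt\noindent{\bf Part (b).} Write $\cA=\{0,1\}^d$ and $\ell=\lfloor\gamma L/(64\delta)\rfloor$. Split $n=d\ell$ followers into $\ell$ groups of size $d$. The second state consists of the flag, a uniformly random group $g$, and the first actions $b_g$ of that group. This uses $2\ell A\le S$ states.

If the leader plays $a$ at step $2$, the $j$-th member of every group receives $a_j$. The game then moves to an absorbing state labeled $a$, which pays the same rewards at every later step. State labels may be reused across steps.

Let $\pi_z$ play $a_j=\mathbf1\{b_{g,j}=z_{g,j}\}$. Since $\gamma\ge1-1/L$ and $H\ge L$, we have $\sum_{t=0}^{H-1}\gamma^t\ge(1-1/e)L$. As $H\ge2$, this gives $\sum_{t=1}^{H-1}\gamma^t\ge\gamma L/4$. Correcting a wrong first action therefore gains at least $\gamma L/(4\ell)\ge16\delta$. Now \eqref{eq:needle} gives $K\ge A^{c\gamma L/\delta}$. \qed

\section{Supporting Lemmas}

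\begin{lemma}[Swap Regret, \citealp{bm}]\label{lem:swap}
There is a deterministic algorithm that chooses $p^t\in\Delta([B])$ before seeing $g^t\in[0,G]^B$ and guarantees, for every $\phi:[B]\to[B]$,
\[
\sum_{t=1}^T\sum_cp^t(c)\big[g^t(\phi(c))-g^t(c)\big]\le G\sqrt{TB\log B}.
\]
\end{lemma}
\begin{proof}
Run $B$ copies of exponential weights with rate $\lambda$, feeding $p^t(c)g^t/G$ to copy $c$. Let $p^t$ be a stationary distribution of the matrix of their outputs. The left side divided by $G$ is at most the sum of the copies' regrets, which is at most $B\log B/\lambda+\lambda T/8$. Optimize $\lambda$.
\end{proof}

\begin{lemma}[Simulation]\label{lem:sim}
Suppose that two kernels differ by at most $\xi$ in $\ell_1$ at every state and available action. Under any history-dependent randomized policy, the two laws of an $H$-step trajectory differ by at most $H\xi$ in total variation.
\end{lemma}
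\begin{proof}
Couple the two processes. While they agree, the next transition separates them with probability at most $\xi$.
\end{proof}

\end{document}
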